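\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Koz}{\mathbf{Koz}}
\newcommand{\Kde}{\mathbf{KDe}}
\newcommand{\Kpi}{\mathbf{KDe}(\Pi)}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\EXPTIME}{\mathbf{EXPTIME}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Tri}{\mathcal{T}_{\mathrm{fin}}}
\newcommand{\Gall}{\mathcal{G}}
\newcommand{\Gfin}{\mathcal{G}_{\mathrm{fin}}}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\one}{\mathsf{one}}
\newcommand{\two}{\mathsf{two}}
\newcommand{\low}{\mathsf{low}}

\begin{document}
\title{Fixed points for grammar logics of density:\\ no finite axiomatization over Kozen's system and no Janin--Walukiewicz theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the modal $\mu$-calculus over the frames of non-contracting grammar logics, whose axioms are $\Diamond_\alpha p\rightarrow\Diamond_\beta p$ for words with $1\leq|\alpha|\leq|\beta|$. They include the logics of density and of bounded density. If all axioms follow from those with $|\alpha|=|\beta|=1$, then the completeness of Kozen's system, the Janin--Walukiewicz theorem and Lyndon's theorem carry over. In every other case all three fail. Moreover, the valid sentences then have no axiomatization over Kozen's system with a bounded number of atoms, and adding all monotone basic modal connectives of a bounded arity does not capture bisimulation-invariant monadic second-order logic. Both negative results also hold over finite frames.
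\end{abstract}

\section*{Introduction}

\paragraph{Context}
Grammar logics \cite{FP88} have axioms $\Diamond_\alpha p\rightarrow\Diamond_\beta p$, where $\alpha$ and $\beta$ are words. Those whose axioms lengthen paths have recently received much attention. The quasi-dense logics are decidable \cite{LO24,Knu25}, and the logic of density $\Kde=\mathbf K+\Diamond p\rightarrow\Diamond\Diamond p$ is in $\EXPTIME$ \cite{BG25}. Gasquet \cite{Gas25} introduced the logics $\Kpi$ of bounded density, with axioms $\Diamond_i p\rightarrow\Diamond_i\Diamond_{i+1}p$ for $i<\pi$, and used recursive windows to place them in $\PSPACE$ (see also \cite{Gas26}).

These works concern the basic modal language. Its extension by fixed points, the $\mu$-calculus, is governed by three theorems over arbitrary frames. Kozen's axiom system \cite{Koz83} is complete \cite{Wal00}. The calculus expresses exactly the bisimulation-invariant properties of monadic second-order logic (MSO) \cite{JW96}, also over finite models \cite{CDK25}. And every monotone formula is equivalent to a positive one, which is Lyndon's theorem \cite{DH00}.

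Several results tell when these theorems survive additional axioms. Sahlqvist axioms are complete for descriptive $\mu$-frames \cite{BH12}. For Kripke frames, completeness passes from a canonical logic admitting filtration to its extension by transitive closure \cite{KSZ20} and to its continuous $\mu$-calculus \cite{RV21}, whereas the confluence axiom already gives incompleteness with transitive closure \cite{KSZ20}. For full $\mu$-calculi, sufficient conditions in terms of disjunctive bases are given in \cite{ESV19,EV19}. Characterization theorems over special classes of frames are studied in \cite{DO09}, and Lyndon's theorem fails for the basic logics between $\mathbf{K4.3}$ and $\mathbf{S4.3}$ \cite{Dvo26}.

\paragraph{Motivation}
Bounded density is motivated in \cite{Gas25} by the decomposition of time, and most temporal properties need fixed points. Density also looks like a very favourable case for transferring the three theorems. Its axioms are canonical and its frames are closed under least filtration, so that \cite{KSZ20,RV21} apply. Its $\mu$-calculus is no harder to decide than the usual one (Proposition~\ref{prop:exp}).

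\paragraph{Our result}
We settle the question for all finite non-contracting grammars $G$. Call $G$ trivial if each of its rules follows, letter by letter, from its rules between single letters. For trivial $G$ the three theorems carry over. For every other $G$ and every $k\geq2$ we prove the following.
\begin{itemize}
\item Some MSO property is bisimulation-invariant over $G$-models but is not definable, even over finite $G$-models, in the $\mu$-calculus extended with all monotone basic modal connectives of arity at most $k$ (Theorem~\ref{thm:expr}).
\item Some sentence valid in $G$-frames is not derivable in Kozen's system from all sentences with at most $k$ atoms that are valid in finite $G$-frames (Theorem~\ref{thm:ax}).
\end{itemize}
This covers $\Kde$, every $\Kpi$ with $\pi\geq1$, and the quasi-dense logics.

\paragraph{Our contribution}
Density guarantees an intermediate world, but a formula cannot tell which successor it is. We turn this uncertainty into counterexamples. Both constructions use a repetition among the successors of a world, an idea suggested by the loops in the width of \cite{BG25,Gas25}. There the repetition makes an algorithm terminate; here it makes two worlds indistinguishable.

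Other ingredients have known ancestors. Lemma~\ref{lem:upto} is a form of bisimulation up to equivalence. The pigeonhole argument against boundedly many atoms is in the tradition of \cite{MSS79}, and the result on arities is analogous to that of \cite{Hel96} for generalized quantifiers. In first-order logic, a simultaneous descent that ordinary induction rules cannot prove was found in \cite{BT17}. Subdividing edges by reflexive points to obtain density comes from \cite{BG25}.

\paragraph{Plan of the paper}
Section~\ref{sec:logics} defines the logics and Section~\ref{sec:basic} gives two tools. Sections~\ref{sec:expr} and~\ref{sec:ax} treat the single axiom $\Diamond_sp\rightarrow\Diamond_b\Diamond_cp$. Section~\ref{sec:transfer} interprets this axiom in every non-trivial grammar, and Section~\ref{sec:main} derives the theorems.

\section{Logics of non-contracting grammars}\label{sec:logics}

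Let $\Pi$ be a finite alphabet. A \emph{grammar} $G$ is a finite set of rules $\alpha\rightarrow\beta$, where $\alpha,\beta$ are words over $\Pi$. Throughout, grammars are \emph{non-contracting}: $1\leq|\alpha|\leq|\beta|$. Let $\sqsubseteq$ be the least preorder on $\Pi$ such that $a\sqsubseteq a'$ whenever $a\rightarrow a'$ is in $G$. A rule $a_1\cdots a_m\rightarrow a'_1\cdots a'_\ell$ is \emph{trivial} if $m=\ell$ and $a_j\sqsubseteq a'_j$ for all $j$. The grammar is \emph{trivial} if all its rules are. Note that a non-trivial rule of $G$ has $\ell\geq2$.

\paragraph{Syntax}
The $\mu$-formulas are given by
\[\phi::=p\mid X\mid\bot\mid\neg\phi\mid\phi\wedge\phi\mid\Box_a\phi\mid\mu X.\phi\]
where $p$ is an atom, $X$ is a variable, $a\in\Pi$, and in $\mu X.\phi$ the variable $X$ occurs only positively. A \emph{sentence} has no free variable, though it may contain atoms. A \emph{basic} formula has no variable at all. Simultaneous least fixed points can be written as nested ones by Beki\'c's principle \cite{AN01}, and we use them freely.

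\paragraph{Semantics}
Frames $(W,(R_a)_{a\in\Pi})$, models, truth and bisimulations are as usual. Two points are \emph{$d$-bisimilar} if the bisimulation game between them can be survived for $d$ rounds. Composition of relations is written from left to right, and $R_{a_1\cdots a_m}=R_{a_1}\circ\cdots\circ R_{a_m}$. A \emph{$G$-frame} satisfies $R_\alpha\subseteq R_\beta$ for each rule $\alpha\rightarrow\beta$ of $G$, and a \emph{$G$-model} is a model on a $G$-frame. We write $\Gall$ and $\Gfin$ for the classes of all and of finite $G$-frames. An MSO formula $\xi(x)$ is \emph{$G$-invariant} if it has the same truth value at bisimilar points of $G$-models.

A \emph{triangle frame} is a frame over $\{s,b,c\}$ with $R_s\subseteq R_b\circ R_c$. The class of finite triangle frames is $\Tri$.

\paragraph{Axiomatization}
Kozen's system $\Koz$ consists of the schemes and rules of multimodal $\mathbf K$, the scheme $\phi(\mu X.\phi)\rightarrow\mu X.\phi$, and the rule that infers $\mu X.\phi\rightarrow\psi$ from $\phi(\psi)\rightarrow\psi$. For a set $\Lambda$ of sentences, $\Koz+\Lambda$ has as further axioms all results of substituting sentences for atoms in members of $\Lambda$. Its theorems are closed under substitution. In $\Koz+G$ the set $\Lambda$ consists of the axioms $\Diamond_\alpha p\rightarrow\Diamond_\beta p$. All rules preserve truth at all points of a fixed model.

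\paragraph{Connectives}
A \emph{connective} for a class $\CC$ of frames is a basic formula $\gamma(\bar p;\bar q)$ whose truth set, in every frame of $\CC$, is monotone in the sets assigned to $\bar p$. The atoms $\bar q$ are its \emph{parameters}. Its \emph{arity} is its total number of atoms, and its modal depth is unrestricted.

A connective need not be positive. For instance
\[\Box_b(\neg q\rightarrow\Box_cp)\wedge(\Diamond_sp\rightarrow\Diamond_b(q\wedge\Diamond_cp))\]
is monotone in $p$ on triangle frames. Indeed, if it holds at $x$ and we add to $p$ a new $s$-successor $y$ of $x$, then the world between $x$ and $y$ must satisfy $q$.

For $k\geq2$, the language $L_k(\CC)$ is given by
\[\phi::=p\mid X\mid\gamma(\bar\phi;\bar\sigma)\mid\mu X.\phi\mid\nu X.\phi\]
where $\gamma$ is a connective for $\CC$ of arity at most $k$ and the $\sigma_i$ are sentences of $L_k(\CC)$. It is interpreted in the obvious way in models based on $\CC$. Since $\top,\bot,\wedge,\vee,\Box_a,\Diamond_a$ and the negation of a parameter are connectives, $L_k(\CC)$ contains all $\mu$-sentences in negation normal form. Its sentences are preserved by bisimulations between models based on $\CC$, by induction on formulas and on the approximants of fixed points.

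If a basic formula $\theta$ is monotone in the atom $p$, we write $\lfp(\theta)$ for its least fixed point in $p$.

\begin{proposition}\label{prop:mso}
If a basic formula $\theta$ is monotone in $p$ on all $G$-frames, then $\lfp(\theta)$ is defined over $G$-models by a $G$-invariant MSO formula.
\end{proposition}
\begin{proof}
MSO can say that $x$ belongs to every set $U$ with $\theta(U)\subseteq U$. Invariance holds because $\lfp(\theta)$ is defined by a sentence of some $L_k(\Gall)$.\qed
\end{proof}

\section{Basic settings}\label{sec:basic}

In this section $\CC$ is either $\Tri$ or the class of all finite frames over $\{s,b,c\}$. We fix a sentence $\chi\in L_k(\CC)$ in which no variable is bound twice, and a model $M$ based on $\CC$.

Let $\phi_\rho$ be the truth set of a subformula $\phi$ of $\chi$ under an assignment $\rho$ of sets to variables. It is monotone in $\rho$. The \emph{canonical} assignment gives to each variable the truth set of the fixed point formula that binds it, from the outermost binder inwards. We write $|\phi|$ for the truth set of $\phi$ under this assignment. Thus $|X|=|\phi|$ when $X$ is bound by $\mu X.\phi$ or $\nu X.\phi$.

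Let $D$ bound the modal depth of the connectives in $\chi$. We write $v\equiv v'$, and say that $v$ and $v'$ have the same \emph{type}, if they are $D$-bisimilar when the sets $|\phi|$ are taken as atoms. The number of types is at most some number $h$ that depends on $\chi$ and not on $M$.

For a relation $Z$, let $Z[U]$ be the image of $U$, and call $U$ \emph{$Z$-closed} if $Z[U]\subseteq U$. Operations on tuples of sets are componentwise.

\begin{lemma}\label{lem:upto}
Let $Z$ be a symmetric relation on $M$ such that:
\begin{enumerate}
\item[(i)] related points satisfy the same atoms;
\item[(ii)] for each subformula $\gamma(\bar\phi;\bar\sigma)$ such that all $|\sigma_i|$ are $Z$-closed, and all $\bar U\subseteq|\bar\phi|$,
\[Z[\gamma(\bar U;|\bar\sigma|)]\subseteq\gamma(|\bar\phi|\cup Z[\bar U];|\bar\sigma|).\]
\end{enumerate}
Then $|\phi|$ is $Z$-closed for every subformula $\phi$ of $\chi$.
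\end{lemma}
\begin{proof}
Call $(\rho,\rho')$ \emph{suitable} for $\phi$ if $\rho(X)\subseteq|X|$ and $|X|\cup Z[\rho(X)]\subseteq\rho'(X)$ for all $X$ free in $\phi$. In that case $\phi_\rho\subseteq|\phi|\subseteq\phi_{\rho'}$. We show by induction on $\phi$ that suitable pairs satisfy $Z[\phi_\rho]\subseteq\phi_{\rho'}$. Atoms and variables are immediate.

For $\gamma(\bar\phi;\bar\sigma)$, the $\sigma_i$ are sentences, so the $|\sigma_i|$ are $Z$-closed by induction. Put $U_i=(\phi_i)_\rho$. By induction $|\phi_i|\cup Z[U_i]\subseteq(\phi_i)_{\rho'}$, and we conclude by (ii) and monotonicity.

For $\mu X.\phi$, let $U'=(\mu X.\phi)_{\rho'}$, which contains $|X|$. The approximants $\emptyset=U_0\subseteq U_1\subseteq\cdots$ of $(\mu X.\phi)_\rho$ lie in $|X|$. If $Z[U_t]\subseteq U'$, the induction hypothesis gives $Z[U_{t+1}]\subseteq\phi_{\rho'[X\mapsto U']}=U'$.

For $\nu X.\phi$, let $U=(\nu X.\phi)_\rho$ and $U'=|X|\cup Z[U]$. The set $\phi_{\rho'[X\mapsto U']}$ contains $|\phi|=|X|$, and by induction it contains $Z[\phi_{\rho[X\mapsto U]}]=Z[U]$. So it contains $U'$, whence $U'\subseteq(\nu X.\phi)_{\rho'}$.

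Finally, if $|X|$ is $Z$-closed for all $X$ free in $\phi$, we may take both $\rho$ and $\rho'$ canonical, so $|\phi|$ is $Z$-closed. Applying this from the outermost binder inwards proves the lemma.\qed
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $v$ and $v'$ satisfy the same atoms and that, for each $r\in\{s,b,c\}$, their $r$-successors realize the same set of types. Then $v\equiv v'$.
\end{lemma}
\begin{proof}
Add copies $u,u'$ of $v,v'$, with the same atoms and successors as the originals and without predecessors. The frame stays in $\CC$. By invariance under bisimulation, the old points keep their types and $u,u'$ have the types of $v,v'$.

We apply Lemma~\ref{lem:upto} to $Z=\{(u,u'),(u',u)\}$. For (ii) it suffices, by symmetry, to treat $u\in\gamma(\bar U;|\bar\sigma|)$. Let $U^1_i$ consist of the old points of $|\phi_i|$, together with $u$ and $u'$ if $u\in U_i$. Since $u'$ is not reachable from $u$, monotonicity gives $u\in\gamma(\bar U^1;|\bar\sigma|)$. With $\bar U^1$ and $|\bar\sigma|$ as atoms, $u$ and $u'$ are $D$-bisimilar, so $u'$ belongs to this set too. As $\bar U^1\subseteq|\bar\phi|\cup Z[\bar U]$, condition (ii) follows.

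Hence $u$ and $u'$ lie in the same sets $|\phi|$. With the hypothesis on successors this gives $u\equiv u'$.\qed
\end{proof}

\section{An undefinable fixed point}\label{sec:expr}

Fix $k\geq2$ and an odd number $K>k+2^{k+1}$. Let $I=\{1,\ldots,2K\}$.

\paragraph{Cells and links}
The \emph{cells} are the sets
\[A_{i,j}=\{1,\ldots,i\}\cup\{K+1,\ldots,K+j\}\qquad(0\leq i,j\leq K).\]
The cell $A_{i,j}$ is \emph{low} if $i>j$, or if $i=j$ is even. Otherwise it is \emph{high}. So $\emptyset$ is low, $I$ is high, and the diagonal cells $A_{j,j}$ alternate. A \emph{link} is a pair $\lambda=(A,B)$ of cells, both low or both high, where $B$ is $A$ with one more element.

Every low cell $A_{i,j}$ is reached from $\emptyset$ by an ascending path of links through $A_{i,0}$. From every high cell $A_{i,j}$, an ascending path of links through $A_{i,K}$ reaches $I$. In particular every cell belongs to a link.

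\paragraph{The formula}
Take atoms $q_i$ for $i\in I$ and $q_\lambda$ for each link $\lambda$. Let $\eta_i=\Box_c(q_i\rightarrow\Box_cp)$, and for a point $y$ let $\val(y)=\{i\in I: y\models\eta_i\}$. This set grows with $p$. Let $\low$ be the Boolean combination of the $\eta_i$ saying that $\val(y)$ is a low cell. Define $\theta=\theta_1\wedge(\theta_2\vee\Diamond_s\low)$, where
\[
\theta_1=\Box_b\bigvee_{\lambda=(A,B)}\Big(q_\lambda\wedge\Box_c\bigwedge_{i\in A}\eta_i\Big),\qquad
\theta_2=\Diamond_b\bigvee_{\lambda=(A,B)}\Big(q_\lambda\wedge\Diamond_c\bigvee_{i\in I\setminus B}\eta_i\Big).
\]

\begin{lemma}\label{lem:mono}
The formula $\theta$ is monotone in $p$ on all triangle frames.
\end{lemma}
\begin{proof}
Let $U\subseteq U'$ be values of $p$, with associated functions $\val$ and $\val'$, and let $x\in\theta(U)$. Both $\theta_1$ and $\theta_2$ are positive in $p$. So we may assume $x\notin\theta_2(U')$, and then $x$ has an $s$-successor $y$ such that $\val(y)$ is a low cell. Take $z$ with $xR_bzR_cy$. By $\theta_1$ there is a link $\lambda=(A,B)$ with $z\models q_\lambda$ and $A\subseteq\val(y)$. The failure of $\theta_2(U')$ gives $\val'(y)\subseteq B$. Thus $\val(y)$ and $\val'(y)$ both belong to $\{A,B\}$, so $\val'(y)$ is low and $x\in\theta(U')$.\qed
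\end{proof}

\paragraph{The models}
For $N\geq1$, the model $M_N$ has the following points. Only the listed atoms and edges are present.
\begin{itemize}
\item $x_n$ for $0\leq n\leq N$. Its $b$-successors are all the $z_{n,\lambda}$. Its $s$-successor is $y_{n,\emptyset}$ if $n<N$, and $y_{N,I}$ if $n=N$.
\item $z_{n,\lambda}$ for $0\leq n\leq N$ and each link $\lambda=(A,B)$. It satisfies $q_\lambda$, and its $c$-successors are $y_{n,A}$ and $y_{n,B}$.
\item $y_{n,A}$ for $0\leq n\leq N$ and each cell $A$. Its $c$-successors are $w_{n,i}$ for $i\in A$ and $w_{N+1,i}$ for $i\in I\setminus A$.
\item $w_{n,i}$ for $0\leq n\leq N+1$ and $i\in I$. It satisfies $q_i$, and its $c$-successors are the $x_m$ with $m<n$.
\end{itemize}
Since $\emptyset$ and $I$ belong to links, the frame of $M_N$ is in $\Tri$.

\begin{lemma}\label{lem:lfp}
In $M_N$, we have $x_n\in\lfp(\theta)$ if and only if $n<N$.
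\end{lemma}
\begin{proof}
Suppose that $U$ omits $x_N$ and contains $x_m$ for all $m<n$. With $U$ as the value of $p$, we have $\val(y_{n,A})=A$ for all $A$. So $\theta_1$ holds and $\theta_2$ fails at $x_n$, and $x_n\in\theta(U)$ if and only if $n<N$. Taking for $U$ the complement of $\{x_N\}$ gives $\theta(U)\subseteq U$, so $x_N\notin\lfp(\theta)$. Taking $U=\lfp(\theta)$ gives the rest by induction on $n$.\qed
\end{proof}

We will show that a given sentence of $L_k(\Tri)$ cannot separate $x_{N-1}$ from $x_N$ when $N$ is large. The idea is to slide the $s$-edge from $\emptyset$ to $I$. Monotonicity lets it move along links. With only $k$ atoms, some low cell looks exactly like a high one, and there the edge can cross over.

\paragraph{Sliding an edge}
Fix a connective $\gamma(\bar p;\bar q)$ for $\Tri$. A \emph{colour} is a set of atoms of $\gamma$. We write $\kappa\leq\kappa'$ if $\kappa\subseteq\kappa'$ and the two colours contain the same parameters. A \emph{structure} is a frame of $\Tri$ with a colour at each point and a distinguished point, its root. Let $\preceq_d$ be the least preorder on structures such that $P\preceq_dP'$ whenever
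\begin{itemize}
\item the roots of $P$ and $P'$ are $d$-bisimilar, or
\item $P'$ results from $P$ by raising colours in the order $\leq$.
\end{itemize}
If $d$ is at least the modal depth of $\gamma$, truth of $\gamma$ at the root is preserved along $\preceq_d$. Also, $\preceq_{d+1}$ is included in $\preceq_d$.

We combine disjoint copies of structures in two ways. For a finite set $S$ of structures, $\langle\kappa,S\rangle$ has a new root of colour $\kappa$, with $c$-edges to the roots of the members of $S$. For structures $Y_A$ indexed by the cells, and a cell $C$, the structure $\Delta(\kappa,(\kappa_\lambda),(Y_A),C)$ has:
\begin{itemize}
\item for each link $\lambda=(A,B)$, a new point $z_\lambda$ of colour $\kappa_\lambda$, with $c$-edges to the roots of $Y_A$ and $Y_B$;
\item a new root of colour $\kappa$, with $b$-edges to all $z_\lambda$ and an $s$-edge to the root of $Y_C$.
\end{itemize}
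Both operations yield frames in $\Tri$.

\begin{lemma}\label{lem:slide}
Let $d\geq1$.
\begin{enumerate}
\item Suppose that $\kappa\leq\kappa'$, that each member of $S$ is $\preceq_{d-1}$-below a member of $S'$, and that each member of $S'$ is $\preceq_{d-1}$-above a member of $S$. Then $\langle\kappa,S\rangle\preceq_d\langle\kappa',S'\rangle$.
\item For fixed $C$, raising $\kappa$ and the $\kappa_\lambda$ in $\leq$, and the $Y_A$ in $\preceq_{d-1}$, raises $\Delta(\kappa,(\kappa_\lambda),(Y_A),C)$ in $\preceq_d$.
\item Write $\Delta_C=\Delta(\kappa,(\kappa_\lambda),(Y_A),C)$, and suppose that $Y_{A_{j,j}}$ and $Y_{A_{j+1,j+1}}$ are bisimilar for some $j<K$. If $Y_A\preceq_{d-1}Y_B$ for all $A\subseteq B$, then $\Delta_\emptyset\preceq_d\Delta_I$. If $Y_B\preceq_{d-1}Y_A$ for all $A\subseteq B$, then $\Delta_I\preceq_d\Delta_\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
A component is entered only at its root, after at least one step. Replacing it by a $(d-1)$-bisimilar structure thus gives a $d$-bisimilar whole, and raising its colours raises those of the whole. The frame stays in $\Tri$, because the only new $s$-edge is witnessed by a new point. So raising a component in $\preceq_{d-1}$ raises the whole in $\preceq_d$. This proves item 2. It also proves item 1, since components may be repeated without changing the bisimulation class.

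For item 3, let $C,C'$ be the two cells of a link $\lambda$, in either order, with $Y_C\preceq_{d-1}Y_{C'}$. In $\Delta_C$, add a further copy of $Y_C$ as a $c$-successor of $z_\lambda$ and redirect the $s$-edge to it. This structure is bisimilar to $\Delta_C$. Replace the new component by a copy of $Y_{C'}$. As above this goes up in $\preceq_d$, and the result is bisimilar to $\Delta_{C'}$. Hence $\Delta_C\preceq_d\Delta_{C'}$.

Of the two cells $A_{j,j}$ and $A_{j+1,j+1}$, let $C$ be the low one and $C'$ the high one. Then $\Delta_C$ and $\Delta_{C'}$ are bisimilar. In the first case, follow ascending links from $\emptyset$ to $C$ and from $C'$ to $I$. In the second case, follow the same route backwards.\qed
\end{proof}

\begin{proposition}\label{prop:expr}
No sentence of $L_k(\Tri)$ defines $\lfp(\theta)$ in all models based on $\Tri$.
\end{proposition}
\begin{proof}
Let $\chi$ be a sentence of $L_k(\Tri)$, with $D$ and $h$ as in Section~\ref{sec:basic}. Take $N>h$ and work in $M_N$. By Lemma~\ref{lem:lfp} it suffices to show that $\chi$ has the same truth value at $x_{N-1}$ and $x_N$.

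\smallskip\noindent\emph{A repetition in the width.}
For $n\leq N$ let $\Theta_n$ be the set of types of the $x_m$ with $m<n$. These sets increase, so $\Theta_n=\Theta_{n+1}$ for some $n<N$. If $n+1<N$, Lemma~\ref{lem:step} gives in turn
\[w_{n,i}\equiv w_{n+1,i},\quad y_{n,A}\equiv y_{n+1,A},\quad z_{n,\lambda}\equiv z_{n+1,\lambda},\quad x_n\equiv x_{n+1},\]
so that $\Theta_{n+1}=\Theta_{n+2}$. Hence $\Theta_{N-1}=\Theta_N$. From now on $n=N-1$.

Let $Z$ be the least symmetric relation containing, for all $\lambda$ and $i$, the pairs
\[(x_n,x_N),\quad(z_{n,\lambda},z_{N,\lambda}),\quad(w_{n,i},w_{N,i}),\quad(w_{N+1,i},w_{N,i}),\]
and the pairs $(y_{n,A},y_{N,B})$ for $A\subseteq B$. Related points satisfy the same atoms. Moreover:
\begin{quote}
$(*)$ If $vZv'$ and $v\notin\{x_n,x_N\}$, then $v$ and $v'$ have only $c$-successors, and each successor of either is related by $Z$ or by $\equiv$ to a successor of the other.
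\end{quote}
For $(w_{n,i},w_{N,i})$ this is $\Theta_n=\Theta_N$. For $(w_{N+1,i},w_{N,i})$ it follows from $x_NZx_n$. For the $y$-points match the successors with the same $i$, and for the $z$-points those with the same cell.

It remains to check condition (ii) of Lemma~\ref{lem:upto}, for then $|\chi|$ is $Z$-closed.

\smallskip\noindent\emph{Reduction to structures.}
Fix $\gamma(\bar\phi;\bar\sigma)$ and $\bar U$ as in (ii). Colour the frame of $M_N$ in two ways: $\col$ interprets $(\bar p;\bar q)$ by $(\bar U;|\bar\sigma|)$, and $\col'$ by $(|\bar\phi|\cup Z[\bar U];|\bar\sigma|)$. Let $[v]$ and $[v]'$ be the corresponding structures with root $v$. If $vZv'$ then $\col(v)\leq\col'(v')$.

If $v\equiv v'$ then $[v]\preceq_D[v']'$. Indeed, we can raise $\bar U$ to $|\bar\phi|$, pass from $v$ to the $D$-bisimilar point $v'$, and raise again. We now prove by induction on $d\leq D$ that
\[vZv'\quad\mbox{implies}\quad[v]\preceq_d[v']'.\]
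The case $d=D$ gives (ii). The case $d=0$ follows from $\col(v)\leq\col'(v')$. Let $d\geq1$. If $v\notin\{x_n,x_N\}$, then $[v]$ is bisimilar to $\langle\col(v),\{[u]:vR_cu\}\rangle$, and likewise for $[v']'$. We conclude by $(*)$ and Lemma~\ref{lem:slide}.1.

\smallskip\noindent\emph{From $x_n$ to $x_N$.}
For each cell $A$ put
\[Y_A=\Big\langle\,\bigcup_{A'\subseteq A}\col(y_{n,A'}),\ \{[w_{N,i}]':i\in A\}\cup\{[w_{N+1,i}]:i\notin A\}\Big\rangle,\]
where $A'$ ranges over cells. All colours in the union are $\leq\col'(y_{N,A})$. By induction, both $[w_{n,i}]$ and $[w_{N+1,i}]$ are $\preceq_{d-1}$-below $[w_{N,i}]'$. So Lemma~\ref{lem:slide}.1 gives
\[[y_{n,A}]\preceq_dY_A\preceq_d[y_{N,A}]',\qquad Y_A\preceq_dY_B\ \mbox{ for }A\subseteq B.\]
The points $w_{N,i}$ all have the same successors, and so do the points $w_{N+1,i}$. Hence the bisimulation class of $Y_A$ is determined by the colour of its root and by the two sets
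\[\{\col'(w_{N,i}):i\in A\},\qquad\{\col(w_{N+1,i}):i\notin A\}.\]
Along $A_{0,0}\subset A_{1,1}\subset\cdots\subset A_{K,K}$, the root colour and the first set increase and the second set decreases. Together they change at most $k+2^k+2^k<K$ times. So two consecutive diagonal cells give bisimilar structures.

Put $\Delta_C=\Delta(\col'(x_N),(\col'(z_{N,\lambda})),(Y_A),C)$. The structure $[x_n]$ is bisimilar to $\Delta(\col(x_n),(\col(z_{n,\lambda})),([y_{n,A}]),\emptyset)$, and $[x_N]'$ has the analogous form with $I$. By Lemma~\ref{lem:slide}.2 and \ref{lem:slide}.3,
\[[x_n]\preceq_d\Delta_\emptyset\preceq_d\Delta_I\preceq_d[x_N]'.\]

\smallskip\noindent\emph{From $x_N$ to $x_n$.}
This time put
\[Y_A=\Big\langle\,\bigcup_{B\supseteq A}\col(y_{N,B}),\ \{[w_{N,i}]:i\in A\}\cup\{[w_{N+1,i}]':i\notin A\}\Big\rangle.\]
All colours in the union are $\leq\col'(y_{n,A})$. By induction, $[w_{N,i}]$ is $\preceq_{d-1}$-below both $[w_{n,i}]'$ and $[w_{N+1,i}]'$. Hence $[y_{N,A}]\preceq_dY_A\preceq_d[y_{n,A}]'$, and $Y_B\preceq_dY_A$ for $A\subseteq B$. The root colour and the two sets of colours again vary monotonically along the diagonal, so two consecutive diagonal cells give bisimilar structures. With $\Delta_C=\Delta(\col'(x_n),(\col'(z_{n,\lambda})),(Y_A),C)$ we obtain $[x_N]\preceq_d\Delta_I\preceq_d\Delta_\emptyset\preceq_d[x_n]'$.\qed
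\end{proof}

\section{An unprovable validity}\label{sec:ax}

Fix $k$, and now let $K=2^{k+1}+1$. Take atoms $q,q_1,\ldots,q_K$ and put
\[\one=\bigvee_{l=1}^K\Box_c(q_l\vee X_0),\qquad\two=\bigwedge_{l=1}^K\Diamond_c(\neg q_l\wedge X_1).\]
Let the $\mu$-sentences $\delta_0,\delta_1$ define the least solution of
\begin{align*}
X_0&=\Diamond_s\top\wedge\Box_s\Box_b\one\wedge\Box_b(q\rightarrow\Box_c\Diamond_b\two),\\
X_1&=\Diamond_s\top\wedge\Box_s\Box_c\one\wedge\Box_b(\neg q\rightarrow\Box_c\Diamond_c\two),
\end{align*}
and let $\zeta_k=\neg(\delta_0\wedge\delta_1)$.

\begin{lemma}\label{lem:valid}
The sentence $\zeta_k$ is valid in all triangle frames.
\end{lemma}
\begin{proof}
We show that $X_0$ and $X_1$ are disjoint at every stage of the simultaneous iteration. This passes to limits, since the stages increase. Suppose it holds at some stage. Then no point satisfies both $\one$ and $\two$. Let $x$ satisfy both right-hand sides, and take $y,z$ with $xR_sy$ and $xR_bzR_cy$. If $z\models q$, then $y\models\Box_b\one\wedge\Diamond_b\two$. Otherwise $y\models\Box_c\one\wedge\Diamond_c\two$. Both are impossible.\qed
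\end{proof}

\paragraph{The models}
For $N\geq1$ we define a finite model $M'_N$, whose frame is not a triangle frame. Below, $l$ ranges over $\{1,\ldots,K\}$, and $(n_0,n_1)$ over the pairs of natural numbers with $\max(n_0,n_1)=N$. Only the listed atoms and edges are present.
\begin{itemize}
\item $e(m,S)$ for $0\leq m<N$ and $S\subseteq\{1,\ldots,K\}$ of size one or two. Its $c$-successors are $x(N,m,l)$ for $l\in S$ and $x(m,N,l)$ for $l\notin S$. For $j=1,2$, let $E^j_n$ be the set of the $e(m,S)$ with $m<n$ and $S$ of size $j$.
\item $y(E,E')$ for all sets $E,E'$ of $e$-points. Its $b$-successors are the members of $E$ and its $c$-successors those of $E'$.
\item $z_0(n_0,n_1)$, which satisfies $q$. Its $c$-successors are the points $y(E^1_{n_0}\cup\{e\},E^1_{n_1})$ for $e\in E^2_{n_0}$.
\item $z_1(n_0,n_1)$. Its $c$-successors are the points $y(E^1_{n_0},E^1_{n_1}\cup\{e\})$ for $e\in E^2_{n_1}$.
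\item $x(n_0,n_1,l)$, which satisfies $q_l$. Its $s$-successor is $y(E^1_{n_0},E^1_{n_1})$, and its $b$-successors are $z_0(n_0,n_1)$ and $z_1(n_0,n_1)$.
\end{itemize}

\begin{lemma}\label{lem:false}
The sentence $\zeta_k$ is false in $M'_N$ at each $x(N,N,l)$.
\end{lemma}
\begin{proof}
Interpret $X_0,X_1$ by the least solution. We show by induction on $n\leq N$ that $x(n,N,l)\in X_0$ and $x(N,n,l)\in X_1$ for all $l$. By the induction hypothesis, the points of $E^1_n$ satisfy $\one$ and those of $E^2_n$ satisfy $\two$. So $y(E^1_n,E^1_N)$ satisfies $\Box_b\one$, and every $c$-successor of $z_0(n,N)$ satisfies $\Diamond_b\two$. Thus $x(n,N,l)\in X_0$. The other half is symmetric. Now take $n=N$.\qed
\end{proof}

\begin{proposition}\label{prop:ax}
Let $\Gamma$ be a finite set of substitution instances of $\mu$-sentences, each of which has at most $k$ atoms and is valid in $\Tri$. For $N$ large enough, all members of $\Gamma$ are true at all points of $M'_N$.
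\end{proposition}
\begin{proof}
Let $\chi$ be the conjunction of all the sentences substituted for atoms, in negation normal form. We use Section~\ref{sec:basic} for $\chi$ and the class of all finite frames. Take $N>2h$.

\smallskip\noindent\emph{A repetition in the width.}
For $n\leq N$, let $\Theta_n$ be the pair of the sets of types realized in $E^1_n$ and in $E^2_n$. Suppose $\Theta_n=\Theta_{n+1}$. Applying Lemma~\ref{lem:step} to the $y$-points, then the $z$-points, then the $x$-points gives
\[x(n,N,l)\equiv x(n+1,N,l),\qquad x(N,n,l)\equiv x(N,n+1,l).\]
If $n+1<N$, it then gives $e(n,S)\equiv e(n+1,S)$ for all $S$, so $\Theta_{n+1}=\Theta_{n+2}$. The pairs $\Theta_n$ can increase strictly at most $2h$ times. Hence $\Theta_{N-1}=\Theta_N$. Writing $u_l=x(N-1,N,l)$ and $v_l=x(N,N-1,l)$, we obtain
\[u_l\equiv x(N,N,l)\equiv v_l\qquad\mbox{for all }l.\]

\smallskip\noindent\emph{Closing the triangles.}
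Consider an instance $\psi(\sigma_1,\ldots,\sigma_k)\in\Gamma$, where $\psi(p_1,\ldots,p_k)$ is valid in $\Tri$. Let $M$ be the frame of $M'_N$ with $p_1,\ldots,p_k$ as its only atoms, $p_i$ being true where $\sigma_i$ is true in $M'_N$. We must show that $\psi$ is true everywhere in $M$. The \emph{colour} of a point is its valuation in $M$, and $\sim$ is bisimilarity in $M$. Points of the same type in $M'_N$ have the same colour.

As $K>2\cdot2^k$, three of the points $x(N,N,l)$ have the same colour, say for $l=l_1,l_2,l_3$. Then $u_{l_2}$ and $u_{l_3}$ have the same colour and the same successors, so $u_{l_2}\sim u_{l_3}$. Likewise $v_{l_2}\sim v_{l_1}$. Put
\[e_1=e(N-1,\{l_1\})\in E^1_N,\qquad e_2=e(N-1,\{l_1,l_2\})\in E^2_N.\]
These points have the same successors, except that $e_1$ has $u_{l_2}$ where $e_2$ has $v_{l_2}$. By Lemma~\ref{lem:step}, $e_1\equiv e_2$, so they have the same colour. Both have $u_{l_3}$ and $v_{l_1}$ as successors, so $e_1\sim e_2$.

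For every $E$ it follows that $y(E^1_N,E)$ and $y(E^1_N\cup\{e_2\},E)$ have the same type, by Lemma~\ref{lem:step}, and then that they are bisimilar. So the $s$-successor of $x(N,n_1,l)$ is bisimilar to a $c$-successor of $z_0(N,n_1)$. Symmetrically, the $s$-successor of $x(n_0,N,l)$ is bisimilar to a $c$-successor of $z_1(n_0,N)$. These are all the $s$-edges. Hence the quotient of $M$ by $\sim$ is based on $\Tri$. It satisfies $\psi$ everywhere, and therefore so does $M$.\qed
\end{proof}

\section{From triangles to grammars}\label{sec:transfer}

Let $G$ be non-trivial. Fix a non-trivial rule $a_1\cdots a_m\rightarrow a'_1\cdots a'_\ell$ of $G$ with $m$ as small as possible. Recall that $\ell\geq2$. Let
\[T=\{r_1,\ldots,r_m,\ t_1,\ldots,t_{2\ell+1},\ o\},\qquad\star=t_{\ell+1}.\]

\paragraph{Encoding a frame}
Let $F=(W,R_s,R_b,R_c)$ be any frame. The frame $F^\sharp$ over $\Pi$ has domain $W\times T$ and two kinds of edges. The \emph{thick} edges belong to every $R_a$. They are:
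\begin{itemize}
\item a loop at each $(y,t_j)$, and the path $(y,t_1)\rightarrow\cdots\rightarrow(y,t_{2\ell+1})\rightarrow(y,o)$;
\item $(y,r_j)\rightarrow(y,t_1)$ for all $j$;
\item if $xR_sy$: the edge $(x,o)\rightarrow(y,t_1)$, and $(x,t_{2\ell+1})\rightarrow(y,r_j)$ for all $j$;
\item if $xR_bz$: the edge $(x,o)\rightarrow(z,\star)$;
\item if $zR_cy$: the edge $(z,\star)\rightarrow(y,r_m)$.
\end{itemize}
A \emph{thin} edge carries a letter $a$, and belongs to $R_{a'}$ if and only if $a\sqsubseteq a'$. The thin edges are:
\begin{itemize}
\item if $xR_sy$: the edge $(x,o)\rightarrow(y,r_1)$, with letter $a_1$;
\item $(y,r_{j-1})\rightarrow(y,r_j)$, with letter $a_j$, for $2\leq j\leq m$.
\end{itemize}

\begin{lemma}\label{lem:sharp}
If $F$ is a triangle frame, then $F^\sharp$ is a $G$-frame.
\end{lemma}
\begin{proof}
Trivial rules hold because $a\sqsubseteq a'$ implies $R_a\subseteq R_{a'}$. Every thick edge has an endpoint with a thick loop. So the ends of a nonempty thick path are related by $R_\beta$ for every word $\beta$ at least as long as the path.

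A thick edge followed by a thin edge leads from some $(x,t_{2\ell+1})$ to some $(y,r_j)$ with $xR_sy$. A thin edge followed by a thick edge leads to some $(y,t_1)$, either from some $(y,r_j)$ or from $(x,o)$ with $xR_sy$. In each case a single thick edge has the same ends. So a path containing a thick edge can be replaced by a nonempty thick path with the same ends that is no longer.

Now let $\alpha\rightarrow\beta$ be a non-trivial rule, so that $|\alpha|\geq m$ and $|\beta|\geq\max(2,|\alpha|)$. Consider an $\alpha$-path. If it contains a thick edge, we are done. Otherwise it is a thin path of length at least $m$, so it leads from $(x,o)$ to $(y,r_m)$ with $xR_sy$. Take $z$ with $xR_bzR_cy$. Then $(x,o)\rightarrow(z,\star)\rightarrow(y,r_m)$ is a thick path of length two.\qed
\end{proof}

\paragraph{Decoding a model}
Reserve an atom $g_t$, called a \emph{marker}, for each $t\in T$. Markers are distinct from the atoms of Sections~\ref{sec:expr} and~\ref{sec:ax}. For a model $M=(F,V)$, the model $M^\sharp$ on $F^\sharp$ makes $g_t$ true on $W\times\{t\}$, and any other atom $p$ true on $V(p)\times T$.

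Conversely, let $H$ be any model over $\Pi$. Let $S_a^t$ be the set of its $R_a$-edges whose target satisfies $g_t$, and put
\[\mathit{In}=S_{a_1}^{t_1}\circ\cdots\circ S_{a_1}^{t_{\ell+1}},\qquad
\mathit{Out}=S_{a_1}^{t_{\ell+2}}\circ\cdots\circ S_{a_1}^{t_{2\ell+1}}\circ S_{a_1}^{o}.\]
The model $H^\flat$ has the domain and valuation of $H$, and the relations
\begin{align*}
R^\flat_s&=\mathit{Out}\circ S_{a_1}^{r_1}\circ\cdots\circ S_{a_m}^{r_m}\circ\mathit{In},\\
R^\flat_c&=R_{a'_2}\circ\cdots\circ R_{a'_{\ell-1}}\circ S_{a'_\ell}^{r_m}\circ\mathit{In},\\
R^\flat_b&=\{(u,v)\in\mathit{Out}\circ R_{a'_1}:\ v\models g_\star\mbox{ or $v$ has an $R^\flat_c$-successor}\}.
\end{align*}
The diamond of each of these relations is expressed by a basic formula that is positive in its argument. Substituting these formulas translates a sentence $\phi$ over $\{s,b,c\}$ into a sentence $\phi^\flat$ over $\Pi$ such that $H,v\models\phi^\flat$ if and only if $H^\flat,v\models\phi$. If $\phi$ is basic, so is $\phi^\flat$.

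\begin{lemma}\label{lem:flat}
\begin{enumerate}
\item If $H$ is a $G$-model, then $H^\flat$ is based on a triangle frame.
\item For every model $M$ over $\{s,b,c\}$, the map $x\mapsto(x,\star)$ is an isomorphism from $M$ onto a generated submodel of $(M^\sharp)^\flat$, markers being disregarded.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, replace the $a_1\cdots a_m$-path inside an $R^\flat_s$-step by an $a'_1\cdots a'_\ell$-path. The point reached after $a'_1$ is the required witness.

For item 2, the markers force $\mathit{Out}$ to lead from $(x,\star)$ exactly to $(x,o)$, and $\mathit{In}$ to lead from $(y,r_m)$ exactly to $(y,\star)$. So the $R^\flat_s$-successors of $(x,\star)$ are the $(y,\star)$ with $xR_sy$.

No point marked $g_{r_m}$ is reachable in fewer than $\ell$ steps from a point marked $g_{t_1}$ or $g_{t_{\ell+2}}$. So a path of length $\ell-1$ from $(z,\star)$ to some $(y,r_m)$ consists of loops at $(z,\star)$ and one final edge. Such a path exists, with all labels, exactly when $zR_cy$. This settles $R^\flat_c$.

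The $a'_1$-successors of $(x,o)$ are the $(z,\star)$ with $xR_bz$, and possibly points $(y,t_1)$ and $(y,r_1)$. We check that the latter have no $R^\flat_c$-successor. For $(y,t_1)$ this follows from the previous paragraph. If $(y,r_1)$ had one, there would be an $a'_1\cdots a'_\ell$-path from $(x,o)$ through $(y,r_1)$ to a point marked $g_{r_m}$. It avoids $(y,t_1)$, so it is thin. Then $\ell=m$ and $a_j\sqsubseteq a'_j$ for all $j$, although the rule is non-trivial. This settles $R^\flat_b$.\qed
\end{proof}

A valuation $V$ on $F^\sharp$ amounts to a valuation $V^-$ on $F$ for atoms $p^t$ with $t\in T$, namely $V^-(p^t)=\{x:(x,t)\in V(p)\}$.

\begin{lemma}\label{lem:slice}
For each $\mu$-sentence $\psi$ over $\Pi$ and each $t\in T$ there is a $\mu$-sentence $\psi_t$ over $\{s,b,c\}$, in the atoms $p^{t'}$ with $p$ in $\psi$, such that for all $F$, $V$ and $x$,
\[(F^\sharp,V),(x,t)\models\psi\quad\mbox{iff}\quad(F,V^-),x\models\psi_t.\]
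The same holds for $\psi\in L_k(\Gfin)$ and $F\in\Tri$, with $\psi_t\in L_{k|T|}(\Tri)$.
\end{lemma}
\begin{proof}
Each relation of $F^\sharp$ is a fixed union of relations $\{((x,t),(y,t')):xRy\}$, where $R$ is equality, $R_s$, $R_b$ or $R_c$. So each slice of $\Diamond_aU$ is a union of slices of $U$ and of diamonds of such slices. This translates basic formulas and preserves positivity. A fixed point on $W\times T$ is a simultaneous fixed point of $|T|$ subsets of $W$, to which Beki\'c's principle applies. Finally, a connective for $\Gfin$ of arity at most $k$ translates into basic formulas with at most $k|T|$ atoms. They are connectives for $\Tri$ by Lemma~\ref{lem:sharp}.\qed
\end{proof}

Let $\hat\psi_t$ result from $\psi_t$ by replacing $g_{t'}^{t''}$ with $\top$ if $t'=t''$ and with $\bot$ otherwise, and every other $p^{t'}$ with $p$. Then $M^\sharp,(x,t)\models\psi$ if and only if $M,x\models\hat\psi_t$.

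\section{Consequences on grammar logics}\label{sec:main}

\begin{theorem}\label{thm:expr}
Let $G$ be a non-trivial non-contracting grammar and $k\geq2$. There is a basic formula, monotone in $p$ on all $G$-frames, whose least fixed point is defined by a $G$-invariant MSO formula, but is defined over finite $G$-models by no sentence of $L_k(\Gfin)$.
\end{theorem}
\begin{proof}
Take the formula $\theta$ of Section~\ref{sec:expr} for the arity $k|T|$. By Lemmas~\ref{lem:mono} and~\ref{lem:flat}.1, $\theta^\flat$ is monotone in $p$ on all $G$-frames, so Proposition~\ref{prop:mso} applies to it. Suppose that $\chi\in L_k(\Gfin)$ defines $\lfp(\theta^\flat)$ over finite $G$-models. Let $M$ be based on $\Tri$. By Lemma~\ref{lem:sharp}, $M^\sharp$ is a finite $G$-model. By Lemma~\ref{lem:flat}.2, $x\in\lfp(\theta)$ in $M$ if and only if $(x,\star)\in\lfp(\theta^\flat)$ in $M^\sharp$, that is, if and only if $M,x\models\hat\chi_\star$. This contradicts Proposition~\ref{prop:expr}.\qed
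\end{proof}

\begin{theorem}\label{thm:ax}
Let $G$ be a non-trivial non-contracting grammar. For each $k$, let $\Lambda_k$ be the set of $\mu$-sentences with at most $k$ atoms that are valid in all finite $G$-frames. Some $\mu$-sentence valid in all $G$-frames is not derivable in $\Koz+\Lambda_k$.
\end{theorem}
\begin{proof}
Let $\zeta=\zeta_{k|T|}$. By Lemmas~\ref{lem:valid} and~\ref{lem:flat}.1, $\zeta^\flat$ is valid in all $G$-frames. Suppose it has a derivation, and consider the finitely many instances $\psi(\sigma_1,\ldots,\sigma_k)$, with $\psi(p_1,\ldots,p_k)\in\Lambda_k$, that are used in it.

For each $t\in T$, the sentence $\psi_t$ has at most $k|T|$ atoms, and it is valid in $\Tri$ by Lemmas~\ref{lem:sharp} and~\ref{lem:slice}. Substitute $(\hat\sigma_i)_{t'}$ for $p_i^{t'}$ in $\psi_t$. For any model $M$, the result holds at $x$ if and only if $\psi(\sigma_1,\ldots,\sigma_k)$ holds at $(x,t)$ in $M^\sharp$. Let $\Gamma$ be the finite set of these results.

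By Proposition~\ref{prop:ax}, applied with $k|T|$, there is $N$ such that $\Gamma$ is true everywhere in $M'_N$. So all axioms of the derivation are true everywhere in $(M'_N)^\sharp$, and hence so is $\zeta^\flat$. By Lemma~\ref{lem:flat}.2, $\zeta$ is true everywhere in $M'_N$. This contradicts Lemma~\ref{lem:false}.\qed
\end{proof}

In particular, for non-trivial $G$, neither the sentences valid in $\Gall$ nor those valid in $\Gfin$ are finitely axiomatizable over $\Koz$.

\begin{theorem}\label{thm:main}
For a non-contracting grammar $G$, the following are equivalent.
\begin{enumerate}
\item $G$ is trivial.
\item $\Koz+G$ derives every $\mu$-sentence valid in $\Gall$.
\item For some $k$ and some set $\Lambda$ of $\mu$-sentences with at most $k$ atoms each, $\Koz+\Lambda$ derives exactly the $\mu$-sentences valid in $\Gall$.
\item Every $G$-invariant MSO formula is equivalent over $G$-models to a $\mu$-sentence.
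\item For some $k$, every $G$-invariant MSO formula is equivalent over $G$-models to a sentence of $L_k(\Gall)$.
\item Every $\mu$-sentence monotone in $p$ on $\Gall$ is equivalent over $G$-models to a $\mu$-sentence positive in $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 2 implies 3, and 4 implies 5. Suppose $G$ is non-trivial. Then 3 fails by Theorem~\ref{thm:ax}, and 5 fails by Theorem~\ref{thm:expr}, since $L_k(\Gall)\subseteq L_k(\Gfin)$. Item 6 fails too, because a positive equivalent of $\theta^\flat$ would make $\lfp(\theta^\flat)$ definable by a $\mu$-sentence.

Suppose $G$ is trivial. For any model $M$, let $M^*$ have the relations $R^*_{a'}=\bigcup_{a\sqsubseteq a'}R_a$. It is a $G$-model, and $M^*=M$ when $M$ is one. Let $\phi^*$ result from $\phi$ by replacing each $\Box_{a'}\psi$ with $\bigwedge_{a\sqsubseteq a'}\Box_a\psi$, from the inside out. Then $\phi^*$ has in $M$ the truth set that $\phi$ has in $M^*$. Also, $\Koz+G$ derives $\phi\leftrightarrow\phi^*$ by replacement of equivalents.

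If $\phi$ is valid in $\Gall$, then $\phi^*$ is valid in all frames, hence derivable in $\Koz$ \cite{Wal00}. This gives 2. If $\xi$ is $G$-invariant, the property ``$\xi$ holds in $M^*$'' is MSO-definable and invariant under all bisimulations, hence definable by a $\mu$-sentence \cite{JW96}. This gives 4. If $\phi$ is monotone in $p$ on $\Gall$, then $\phi^*$ is monotone in $p$ on all frames, hence has a positive equivalent \cite{DH00}. This gives 6.\qed
\end{proof}

\begin{corollary}
Items 2 to 6 fail for $\Kde$, for $\Kpi$ with $\pi\geq1$, for $\mathbf K+\Diamond^mp\rightarrow\Diamond^np$ with $1\leq m<n$, and for the commutation axiom $\Diamond_0\Diamond_1p\rightarrow\Diamond_1\Diamond_0p$.
\end{corollary}

For density, these failures are not caused by a high computational complexity.

\begin{proposition}\label{prop:exp}
Let $G$ be a fixed non-trivial grammar whose left-hand sides are single letters. Satisfiability of $\mu$-sentences in $G$-models is $\EXPTIME$-complete.
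\end{proposition}
\begin{proof}
For each rule $a\rightarrow a'_1\cdots a'_\ell$ take a fresh predicate $P$ and the guarded sentence
\[\forall x_0x_\ell\Big(R_ax_0x_\ell\rightarrow\exists x_1\ldots x_{\ell-1}\big(Px_0\ldots x_\ell\wedge\textstyle\bigwedge_jR_{a'_j}x_{j-1}x_j\big)\Big).\]
Together with the standard translation of the input, this reduces the problem to satisfiability in guarded fixed point logic of bounded width, which is in $\EXPTIME$ \cite{GW99}. Conversely, frames with $R_s=\emptyset$ are triangle frames. So by Lemmas~\ref{lem:sharp} and~\ref{lem:flat}, a sentence $\phi$ that uses only $\Box_c$ is satisfiable if and only if $\phi^\flat$ has a $G$-model. The former problem is $\EXPTIME$-hard \cite{FL79}.\qed
\end{proof}

\section*{Conclusion}
A single density axiom leaves the complexity of the $\mu$-calculus unchanged, but destroys both its finite axiomatizability over Kozen's system and its expressive completeness. Among non-contracting grammar axioms, only those that amount to inclusions between single relations are harmless. Our theorems do not cover calculi with additional rules, nor connectives that are not basic formulas. They also leave two questions open. Does the union of the languages $L_k(\Gall)$ capture the $G$-invariant MSO properties? And where does the dividing line run when contracting rules, such as transitivity, are added to density?

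\end{document}
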